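# SUCCESSIVE APPROXIMATIONS WITH UNEQUAL STEPS FOR SADDLE PROBLEMS WITHOUT CONCAVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dem'yanov's conditional gradient method was designed for strictly concave-convex functions on strictly convex sets. We keep the iteration and replace its line search by prescribed steps that make the maximizing player the slower one. The function $f(X,Y)$ then needs to be convex only in the minimizing variable $Y$, and the sets may be any finite-dimensional convex compacta. If the gradient is Lipschitz, the steps $1/(k(1+\ln k))$ and $1/k$ bring the whole sequence of iterates to the set of stationary points. If the gradient is only continuous, another fixed schedule does this along a subsequence. When $f$ is also concave in $X$, the stationary points are its saddle points.

**1°. Statement of the problem.** The search for saddle points by means of linear subproblems alone was taken up for smooth functions in ([1]), and earlier for matrix games in ([2]).

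Let $\Omega_X\subset E_n$ and $\Omega_Y\subset E_m$ be nonempty convex compact sets. Put $\Omega=\Omega_X\times\Omega_Y$, $d=n+m$, $Z=(X,Y)$. Throughout, $f$ is continuously differentiable near $\Omega$, and *$f(X,\cdot)$ is convex on $\Omega_Y$ for each $X\in\Omega_X$*. Concavity in $X$ is not assumed. Write $p=\partial f/\partial X$, $q=\partial f/\partial Y$, and

$$\psi(Z)=\max_{\theta\in\Omega_X}\langle p(Z),\theta-X\rangle,\qquad \chi(Z)=\max_{\theta\in\Omega_Y}\langle q(Z),Y-\theta\rangle,\qquad H=\psi+\chi. \tag{1}$$

The functions $\psi,\chi$ are continuous and nonnegative. By $\theta_1(Z),\theta_2(Z)$ we mean any points at which the maxima are attained.

A point with $H(Z)=0$ is called **stationary**. Saddle points are stationary, and the converse holds if $f$ is concave in $X$ ([1], Theorem 1). The relation $H(Z_k)\to0$ means that the distance from $Z_k$ to the stationary set tends to zero.

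Our task is to find stationary points by the iteration of ([1]):

$$X_{k+1}=X_k+\alpha_k(\theta_1(Z_k)-X_k),\qquad Y_{k+1}=Y_k+\beta_k(\theta_2(Z_k)-Y_k). \tag{2}$$

Theorems 3 and 4 of ([1]) assert the convergence of a continuous analogue of (2), and of (2) itself, for strictly convex sets and strictly concave-convex $f$. There the steps come from a line search, with $\beta_k/\alpha_k\in\{1/2,2\}$.

Equal steps were studied in ([3, 4]). Hough ([5]) proved convergence on all convex compacta when the field $(-p,q)$ is monotone and continuously differentiable. Rates are given in ([6]); see also ([7], §1.6) for Lipschitz monotone fields. These results require concavity in $X$ and at least a Lipschitz gradient. For functions convex in one variable only, the projection-free methods known to us change the iteration by a regularizing term ([8, 9]).

Below, concavity is removed for the iteration (2) itself (Theorems 1 and 2). The Lipschitz condition is then removed as well, with a weaker mode of convergence (Theorem 3). The use of two time scales is a standard device ([10, 11]). Its usual justification is that the fast variable tracks a unique best reply. That is unavailable here, since the minimizers of $f(X,\cdot)$ may fill a whole convex set.

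The letter $C$ denotes constants depending only on $f$, $\Omega$ and the number $\Lambda$ introduced below.

**2°.** In this section and the next, let the gradient of $f$ be Lipschitz on $\Omega$ with constant $L$. Then $f-L|X|^2/2$ is concave-convex. Hence the increments between any two points of $\Omega$ satisfy

$$\langle\Delta p,\Delta X\rangle-\langle\Delta q,\Delta Y\rangle\le L|\Delta X|^2. \tag{3}$$

Put $b=L(\operatorname{diam}\Omega_X)^2$. The continuous method is

$$\dot X=\varepsilon(t)v,\quad \dot Y=w,\qquad v=\theta_1(Z)-X,\quad w=\theta_2(Z)-Y. \tag{4}$$

A solution is an absolutely continuous curve in $\Omega$ that satisfies (4) almost everywhere, for some choice of $\theta_1,\theta_2$. Solutions issue from every point of $\Omega$, as limits of Euler polygons. We require that

$$0<\varepsilon\le1,\qquad \varepsilon \text{ be nonincreasing},\qquad 1/\varepsilon\text{ be Lipschitz with constant }\Lambda. \tag{5}$$

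Along a solution consider the weighted gap

$$K(t)=\varepsilon(t)\psi(Z(t))+\chi(Z(t)).$$

All the functions involved are Lipschitz in $t$. The function $s\mapsto\psi(Z(s))-\langle p(Z(s)),\theta_1(Z(t))-X(s)\rangle$ attains its minimum, zero, at $s=t$. Therefore $\dot\psi=\langle\dot p,v\rangle-\varepsilon\psi$ almost everywhere. In the same way $\dot\chi=-\langle\dot q,w\rangle-\chi$. Thus

$$\dot K=(\dot\varepsilon-\varepsilon^2)\psi-\chi+\langle\dot p,\dot X\rangle-\langle\dot q,\dot Y\rangle,\qquad \frac{df}{dt}=\varepsilon\psi-\chi. \tag{6}$$

For $\varepsilon\equiv1$ this is the familiar computation for best response dynamics ([12, 13]). By (3), $\dot K\le-\chi+b\varepsilon^2$. We shall use only the following weaker relations, which also hold in discrete time:

$$K(u)-K(t)+\int_t^u\chi\,ds\le C\int_t^{u+1}\varepsilon^2ds\quad(t\le u),\qquad \Big|\frac{df}{dt}-\varepsilon\psi+\chi\Big|\le C\varepsilon^2. \tag{7}$$

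**Theorem 1.** *Let $f$ be convex in $Y$ with Lipschitz gradient, and let (5) hold. Then every solution of (4) satisfies*

$$\int_0^T\varepsilon H\,dt\le\int_0^TK\,dt\le C\Big(1+\int_0^{T+1}\varepsilon^2dt\Big). \tag{8}$$

*If $\int_0^\infty\varepsilon^2dt<\infty$, for instance if $\varepsilon=1/(1+t)$, then $H(Z(t))\to0$ and $f(Z(t))$ has a limit.*

**Proof.** We have $\varepsilon H\le K=(\varepsilon\psi-\chi)+2\chi$. Estimate the integral of the bracket by the second relation in (7), and that of $\chi$ by the first. This gives (8).

Now let $\varepsilon^2$ be integrable. Then $\varepsilon\to0$ and $K$ is integrable. Since $|df/dt|\le K+C\varepsilon^2$, the values of $f$ converge.

Suppose that $K(u)\ge\eta\varepsilon(u)$ for some $\eta>0$ and arbitrarily large $u$. Put $l=c/\varepsilon(u)$, where $c>0$ and $c\Lambda\le1/4$. By (5), for large $u$ we have $l\le u/2$, and $\varepsilon\le2\varepsilon(u)$ on $[u-l,u+1]$. For $t\in[u-l,u]$, (7) gives

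$$K(t)\ge\eta\varepsilon(u)-4C(l+1)\varepsilon(u)^2\ge\eta\varepsilon(u)/2,$$

provided that $c\le\eta/(16C)$ and $u$ is large. Hence $\int_{u/2}^uK\,dt\ge c\eta/2$, which contradicts integrability. So $H\le K/\varepsilon\to0$. ∎

**3°.** We pass to the discrete method. Put $\varepsilon_k=\alpha_k/\beta_k$ and $\kappa=1/(16d+8)$. Assume that $0<\alpha_k\le\beta_k\le1$, that $\beta_k$ is nonincreasing, and that

$$\sum\beta_k=\infty,\qquad 0\le\frac1{\varepsilon_{k+1}}-\frac1{\varepsilon_k}\le\Lambda\beta_k,\qquad \beta_k^\kappa\le\Lambda\varepsilon_k^2. \tag{9}$$

**Theorem 2.** *Let $f$ be convex in $Y$ with Lipschitz gradient. The following hold for every $Z_1\in\Omega$ and every choice of $\theta_1,\theta_2$ in (2).*

*a) If the steps satisfy these assumptions and $\sum\beta_k\varepsilon_k^2<\infty$, then $H(Z_k)\to0$ and $f(Z_k)$ has a limit. In every dimension one may take*

$$\alpha_k=\frac1{k(1+\ln k)},\qquad\beta_k=\frac1k.$$

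*b) For a given $N$, the constant steps $\beta=N^{-1/(1+\kappa)}$, $\alpha=\beta^{1+\kappa/2}$ give*

$$\frac1N\sum_{k=1}^NH(Z_k)\le CN^{-1/(32d+18)}.$$

The maximizers in (1) can jump. For this reason the error made in a single step can be as large as the step itself, and (7) does not follow by summing one-step estimates. The next lemma controls the total error. Its plan comes from the induction of Robinson and Shapiro on the number of strategies in play ([2, 14]), with a volume replacing that number.

**Lemma.** *Let $I$ be an interval of length at most 1, and let $0<\delta\le1$. Let $P:I\to E_d$ and $A:I\to E_1$ be Lipschitz with constant $B$, and let $\theta:I\to\Omega$. Put*

$$D_t(z)=\max_{z'\in\Omega}\langle P(t),z'-z\rangle.$$

*Suppose that $D_t(\theta(t))\le B\delta$ for all $t$. Suppose also that for any $t<u$ in $I$ there is $z\in\operatorname{conv}\theta([t,u])$ with*

$$A(u)-A(t)\le D_u(z)-D_t(z)+B\big(\delta+(u-t)^2\big). \tag{10}$$

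*Then $A(u)-A(t)\le C\delta^\kappa$ for all $t<u$ in $I$, where $C$ depends only on $B$, $d$ and $\operatorname{diam}\Omega$.*

**Proof.** We first note a fact about slabs. If an affine function $\ell$ takes values differing by $\omega>0$ at points $z_0,z_1$ of a bounded convex set $Q$, then

$$\operatorname{vol}\{z\in Q:|\ell(z)|\le h\}\le3\cdot2^d\,(h/\omega)\operatorname{vol}Q. \tag{11}$$

Indeed, choose at least $\omega/(3h)$ points of $[z_0,z_1]$ whose $\ell$-values are spaced by $3h$. Contract the set on the left by the factor $1/2$ towards each of them. The images are disjoint and lie in $Q$.

Put $r=\lfloor\delta^{-\kappa}\rfloor$ and $M=r^4$, so that $\delta\le M^{-4d-2}$. Call the increment of $A$ over an interval its gain. Suppose that some $I_0\subset I$ has gain $a\ge C_0/r$. We obtain a contradiction when $C_0$ is large. Since $a\le B$, the number $r$ is then large too. The constants $C$ below do not depend on $C_0$.

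For an interval $J$, let $Q(J)$ be the closed $1/M$-neighbourhood of $\operatorname{conv}\theta(J)$. We construct intervals $I_0\supset I_1\supset\dots\supset I_{4d+2}$ such that $I_k$ has gain $aM^{-k}$ and length at most $2^kM^{-k}$, and

$$\operatorname{vol}Q(I_{k+1})\le(C/r)\operatorname{vol}Q(I_k)\qquad(1\le k\le4d+1). \tag{12}$$

Given $I_k$, mark the first times at which the increment of $A$ from its left end reaches $iaM^{-k-1}$, for $i=1,\dots,M$. This produces $M$ consecutive subintervals, each of gain $aM^{-k-1}$. At least half of them have length at most $2|I_k|/M$; call these short. For $k=0$, take any short subinterval as $I_1$.

For $k\ge1$, select $r$ short subintervals whose indices differ pairwise by at least $M/(4r)$. Let $J,J'$ be two of them, with right ends $t<u$, and put $\ell=D_u-D_t$. This function is affine, and its gradient has norm at most $CM^{-k}$. We have

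$$A(u)-A(t)\ge C_0M^{-k}/(4r^2),\qquad \delta+(u-t)^2\le CM^{-k-1},\qquad \ell(\theta(u))\le B\delta.$$

By (10), $\ell$ therefore takes values on $Q(I_k)$ that differ by at least $M^{-k}/r^2$.

On $\theta(J)$ we have $D_u\ge0$ and $D_t\le C(\delta+|J|)\le CM^{-k-1}$. With the bound on the gradient, this gives $\ell\ge-CM^{-k-1}$ on $Q(J)$. In the same way $\ell\le CM^{-k-1}$ on $Q(J')$. By (11),

$$\operatorname{vol}\big(Q(J)\cap Q(J')\big)\le Cr^{-2}\operatorname{vol}Q(I_k).$$

All the selected sets $Q(J)$ lie in $Q(I_k)$, and there are fewer than $r^2$ pairs of them. So the sum of their $r$ volumes is at most $C\operatorname{vol}Q(I_k)$. Taking as $I_{k+1}$ the interval with the smallest volume gives (12).

It follows that $\operatorname{vol}Q(I_{4d+2})\le Cr^{-4d-1}$. But this set contains a ball of radius $r^{-4}$, which is impossible for large $r$. Thus every gain is less than $C_0/r\le2C_0\delta^\kappa$. ∎

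**Proof of Theorem 2.** Put $t_1=0$ and $t_{k+1}=t_k+\beta_k$. Interpolate $Z_k$ and $1/\varepsilon_k$ linearly between these times. Then (5) holds, and $\varepsilon(t+1)\ge\varepsilon(t)/(1+\Lambda)$. On $[t_k,t_{k+1})$ put $\theta(t)=(\theta_1(Z_k),\theta_2(Z_k))$ and $\beta(t)=\beta_k$. By (9), $\beta(t)\le\beta(t)^\kappa\le C\varepsilon(t)^2$.

Fix an interval $I$ of unit length, and let $\delta$ be the value of $\beta(\cdot)$ at its left end. Write $\theta=(\theta_1,\theta_2)$, and let subscripts $t,u$ denote evaluation at these times. On $I$, up to errors $O(\delta)$,

$$\dot X=\varepsilon(\theta_1-X),\quad \dot Y=\theta_2-Y,\quad \langle p,\theta_1-X\rangle=\psi,\quad\langle q,Y-\theta_2\rangle=\chi. \tag{13}$$

This already gives the second relation in (7).

Put $P=(\varepsilon p,-q)$. Then $K(t)=D_t(Z_t)$ and $D_t(\theta(t))=O(\delta)$. For $t<u$ in $I$, let $\tau=u-t$, let $z$ be the mean of $\theta$ over $[t,u]$, and write $z-Z_t=(\bar v,\bar w)$. By the definition of $D$,

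$$K(u)-K(t)=D_u(z)-D_t(z)+\langle P_u-P_t,z-Z_t\rangle-\langle P_u,Z_u-Z_t\rangle. \tag{14}$$

Let $\mathcal E$ stand for any quantity of order $O(\tau(\tau+\delta))$. By (13),

$$\Delta X=\tau\varepsilon_t\bar v+\mathcal E,\qquad \Delta Y=\tau\bar w+\mathcal E,\qquad\langle p_u,\bar v\rangle\ge-C(\tau+\delta).$$

Also $-C\tau\le\varepsilon_u-\varepsilon_t\le0$, and $\Delta p,\Delta q=O(\tau)$. Using (3), we get

$$\begin{aligned}\langle P_u-P_t,z-Z_t\rangle&=(\varepsilon_u-\varepsilon_t)\langle p_u,\bar v\rangle+\langle\Delta p,\varepsilon_t\bar v\rangle-\langle\Delta q,\bar w\rangle\\&\le L|\Delta X|^2/\tau+\mathcal E\le b\int_t^u\varepsilon^2ds+\mathcal E.\end{aligned}$$

Again by (13),

$$\langle P_u,Z_u-Z_t\rangle=\int_t^u(\varepsilon^2\psi+\chi)\,ds+\mathcal E\ge\int_t^u\chi\,ds+\mathcal E.$$

Substituting in (14), we find that the Lipschitz function

$$A(t)=K(t)+\int_0^t(\chi-b\varepsilon^2)\,ds$$

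satisfies (10) with $B=C$. By the lemma, its gain over any subinterval of $I$ is at most $C\delta^\kappa\le C\int_I\varepsilon^2ds$. Summing over consecutive unit intervals gives the first relation in (7).

The proof of Theorem 1 used only (5) and (7), so its conclusions hold for the polygon $Z(t)$. Since $\int\varepsilon^2dt\le\sum\beta_k\varepsilon_k^2$, part a) follows. The displayed steps have $\varepsilon_k=1/(1+\ln k)$, and they satisfy (9) with $\Lambda$ depending only on $d$.

In part b), $\varepsilon=\beta^{\kappa/2}$ and (9) holds with $\Lambda=1$. Take $T=N\beta=\beta^{-\kappa}$ in (8). The mean of $H$ over $[0,T]$ is at most

$$C\big(\varepsilon+1/(\varepsilon T)\big)=2C\beta^{\kappa/2}=2CN^{-1/(32d+18)}.$$

The mean over the nodes differs from it by $O(\beta)$. ∎

**Corollary 1.** *Under the conditions of Theorem 2a), if the stationary points are finite in number, then $Z_k$ converges to one of them.*

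Indeed, $Z_k$ approaches the stationary set and $Z_{k+1}-Z_k\to0$. This covers the strictly concave-convex functions with Lipschitz gradient, whose only stationary point is the saddle point.

**4°.** We now drop the Lipschitz condition. The gap need no longer be absolutely continuous along solutions, and the first formula in (6) is lost. The second one remains valid.

**Theorem 3.** *Let $f$ be continuously differentiable and convex in $Y$. For each $\eta>0$ there is $\varepsilon_0\in(0,1]$ such that to every $\varepsilon\in(0,\varepsilon_0]$ there correspond $T_0>0$ and $\beta_0\in(0,1]$ with the following properties.*

*a) Every solution of (4) with $\varepsilon(t)\equiv\varepsilon$ satisfies $T^{-1}\int_0^TH\,dt\le\eta$ for all $T\ge T_0$.*

*b) Every sequence (2) with $\beta_k\equiv\beta\le\beta_0$ and $\alpha_k\equiv\varepsilon\beta$ satisfies $N^{-1}\sum_{k=1}^NH(Z_k)\le4\eta$ for all $N\ge T_0/\beta$.*

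**Proof.** *Reduction.* The function $g(X)=\min_{Y\in\Omega_Y}f(X,Y)$ is Lipschitz. Put $\gamma=f(Z)-g(X)$ and $\rho=\chi/\varepsilon$. Convexity in $Y$ gives $0\le\gamma\le\chi$, so

$$\dot\gamma\le C\varepsilon-\chi\le C\varepsilon-\gamma.$$

Hence for $t\ge t_0=\ln(1/\varepsilon)$,

$$\gamma(t)\le C\varepsilon,\qquad\int_t^{t+1}\rho\,ds\le C. \tag{15}$$

Moreover $\int_0^{t_0}\chi\,ds\le C$. We shall prove that

$$\int_t^{t+1/\varepsilon}\chi\,ds\to0\quad\text{as }\varepsilon\to0, \tag{16}$$

uniformly over all solutions and all $t\ge t_0$. Since $df/dt=\varepsilon\psi-\chi$, it will follow that

$$\frac1T\int_0^TH\,dt\le\frac1{\varepsilon T}\Big(C+2\int_0^T\chi\,dt\Big)\le\frac C{\varepsilon T}+o(1),$$

where $o(1)$ tends to zero with $\varepsilon$. This is part a).

Suppose that (16) fails. After shifts of time, there are $c>0$, numbers $\varepsilon_j\to0$, and solutions $Z_j$ that satisfy (15) for all $t\ge0$, such that the mean of $\rho_j$ over $[0,1/\varepsilon_j]$ is at least $4c$. We pass to subsequences without further mention.

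*Choice of a face.* In the slow time $\sigma=\varepsilon_jt$, the curves $X_j$ converge uniformly on $[0,1]$ to a curve $\tilde X$. Let $F(\sigma)$ be the smallest face of $\Omega_X$ containing $\tilde X(\sigma)$. The point $\tilde X(\sigma)$ lies in its relative interior. Integrating (4), we obtain for $\sigma<\sigma'$

$$\tilde X(\sigma')=e^{\sigma-\sigma'}\tilde X(\sigma)+(1-e^{\sigma-\sigma'})\bar\theta.$$

Here $\bar\theta\in\Omega_X$ is the limit of the means of $\theta_{1j}$ over $[\sigma,\sigma']$, taken with exponential weight. Both $\tilde X(\sigma)$ and $\bar\theta$ must lie in $F(\sigma')$. So the faces increase with $\sigma$, and they change at most $n$ times.

By (15), small neighbourhoods of the times of change contribute little to the mean of $\rho_j$. We can therefore choose an interval $[\sigma_1,\sigma_2]$ on which $F(\sigma)$ is a fixed face $F$ and the mean of $\rho_j$ is at least $2c$.

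A probability measure on $\Omega_X$ whose barycentre lies in $F$ is concentrated on $F$. Otherwise some closed ball disjoint from $F$ would have positive mass, while the barycentre of that mass would have to lie in the face. Apply this to the limit of the weighted distributions of $\theta_{1j}$ on $[\sigma_1,\sigma_2]$. It shows that the mean of $\operatorname{dist}(\theta_{1j},F)$ over this interval tends to zero.

Return to the time $t$. Fix a large integer $T$, and cut the chosen interval into windows of length $T$, discarding the remainder. By (15), a fraction of the windows bounded away from zero have mean of $\rho_j$ at least $c$. We can thus select one window for each $j$, and shift it to $[0,T]$, so that

$$\int_0^T\rho_j\,dt\ge cT,\qquad\int_0^T\operatorname{dist}(\theta_{1j},F)\,dt\to0. \tag{17}$$

*The limit on a window.* On $[0,T]$ we may assume the following.

- $X_j$ tends uniformly to a point $X^*$ of the relative interior of $F$.
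- $Y_j$ tends uniformly to a Lipschitz curve $Y$.
- $v_j$ tends weakly in $L^2$ to a function $v$ with values in $F-X^*$.
- The measures $\rho_j\,dt$ tend weakly to a measure $\mu$.

By (15), $Y(t)$ lies in the convex set $S$ of minimizers of $f(X^*,\cdot)$.

For $h\in F-X^*$ and small $\lambda>0$, both points $X^*\pm\lambda h$ belong to $\Omega_X$. The quotients $[f(X^*\pm\lambda h,Y)-f(X^*,Y)]/\lambda$ are convex in $Y\in S$, because $f(X^*,\cdot)$ is constant on $S$. Letting $\lambda\to0$, we find that $\langle p(X^*,\cdot),h\rangle$ is both convex and concave on $S$. It is therefore affine on $S$.

Consequently, the projection $\hat p(t)$ of $p(X^*,Y(t))$ onto the linear span of $F-X^*$ is *Lipschitz* in $t$, although $p$ is only continuous. Passing to the limit in $\psi_j=\langle p_j,v_j\rangle$ shows that $v(t)$ maximizes $\langle\hat p(t),\cdot\rangle$ on $F-X^*$ for almost every $t$. Denote the maximum by $\hat\psi(t)$. As in 2°,

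$$\hat\psi'=\langle\hat p',v\rangle\quad\text{a.e.},\qquad0\le\hat\psi\le C. \tag{18}$$

*An inequality for $\mu$.* We adapt the argument by which the slope of a convex function is shown to decrease along curves of maximal slope ([15], §2.4). Omit the index $j$ for the moment, and let $u=t+\tau$ with $0<\tau\le1$. By (4), $Y_u-Y_t\in(1-e^{-\tau})(\Omega_Y-Y_t)$. Convexity then gives

$$f(X_t,Y_u)-f(X_t,Y_t)\ge-(1-e^{-\tau})\,\varepsilon\rho(t).$$

The uniform continuity of $p$ gives, uniformly in $t$,

$$f(X_u,Y_u)-f(X_t,Y_u)=\varepsilon\int_t^u\langle p_u,v_s\rangle\,ds+o(\varepsilon).$$

The sum of the left sides equals $\varepsilon\int_t^u(\langle p_s,v_s\rangle-\rho)\,ds$. Therefore

$$\int_t^u\rho\,ds-(1-e^{-\tau})\rho(t)\le\int_t^u\langle p_s-p_u,v_s\rangle\,ds+o(1). \tag{19}$$

Take a smooth function $\zeta$ with compact support in $(0,T)$, such that $0\le\zeta\le1$, $|\zeta'|\le2$, and $\zeta=1$ on $[1,T-1]$. Fix a small $\tau$, integrate (19) against $\zeta(t)$, and let $j\to\infty$:

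$$\int\Big[\int_{s-\tau}^s\zeta\,dt-(1-e^{-\tau})\zeta(s)\Big]d\mu(s)\le\int\!\!\int_0^\tau\zeta(s+\lambda-\tau)\,\langle\hat p(s)-\hat p(s+\lambda),v(s)\rangle\,d\lambda\,ds.$$

The square bracket equals $\tfrac12\tau^2(\zeta-\zeta')+O(\tau^3)$. Divide by $\tau^2/2$ and let $\tau\to0$. By dominated convergence and (18),

$$\int(\zeta-\zeta')\,d\mu\le-\int\zeta\hat\psi'\,ds=\int\zeta'\hat\psi\,ds.$$

The function $\zeta'$ vanishes outside the two end intervals of unit length. On these, (15) bounds the mass of $\mu$. Hence $\mu([0,T])\le C$, where $C$ depends neither on $T$ nor on the Lipschitz constant of $\hat p$. For large $T$ this contradicts (17). Thus (16) and part a) are proved.

*The discrete method.* We use the usual passage to the limit in Euler polygons ([16]). Fix $\varepsilon$ and $T_0$ as in part a), and let $\beta\to0$. The polygons of (2), with time step $\beta$, are equi-Lipschitz. Along a subsequence they converge uniformly on $[0,T_0]$, and the selected maximizers converge weakly. The weak limit takes values in $\Omega$. It still attains the maxima in (1), since $p,q,\psi,\chi$ converge uniformly along the polygons. So every limit curve solves (4).

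It follows that, for all sufficiently small $\beta$, the mean of $H$ over any $\lceil T_0/\beta\rceil$ consecutive iterates is at most $2\eta$. The first $N$ iterates can be covered by such blocks of total length at most $2N$. This gives part b). ∎

The steps can be made independent of the problem.

**Corollary 2.** *List the pairs of integers $1\le i\le j$ in order of increasing $j$. For each pair in turn, make $j^2$ steps of (2) with $\alpha=1/(ij)$ and $\beta=1/j$. Then*

$$\liminf_{k\to\infty}H(Z_k)=0$$

*for every continuously differentiable $f$ convex in $Y$, all convex compacta $\Omega_X,\Omega_Y$, and every initial point.*

Indeed, given $\eta$, fix $i\ge1/\varepsilon_0$ and apply Theorem 3b) to the pairs $(i,j)$ with $j$ large.

The value $H(Z_k)$ is obtained in the course of each step, so one can keep the best point found so far. These points approach the stationary set. If $f$ is concave-convex, they approach the set of saddle points, whatever the modulus of continuity of the gradient.

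**5°.** In Theorem 1 one can neither keep $\varepsilon$ constant nor omit convexity in $Y$. Take

$$\Omega_X=\Omega_Y=[-1,1],\qquad f=X^2/8-XY+aY^2/2.$$

Then $p=X/4-Y$ and $q=aY-X$, and (6) becomes

$$\dot K=\big[\varepsilon^2v^2/4-(\varepsilon^2-\dot\varepsilon)\psi\big]-\big[aw^2+\chi\big].$$

In the square $|X|,|Y|\le1/2$ we have $|v|\ge1/2$ when $p\ne0$, and $|w|\ge1/2$ when $q\ne0$.

First let $\varepsilon\in(0,1]$ be constant and $a=\varepsilon^2/128$, so that $f$ is strongly convex in $Y$. If $\chi=0$, then $Y$ is the point of $[-1,1]$ nearest to $X/a$. For $X\ne0$ this gives $pX<0$ and $\psi>0$. So the origin is the only stationary point.

Consider the times at which the solution is in the small square but not at the origin. At almost every such time with $p=0$ we would have $\dot p=\varepsilon v/4-w=0$, and hence $|w|\le3/8$. This is incompatible with $q\ne0$. So $p\ne0$ almost everywhere at these times, and $\dot K\ge\varepsilon^2/32-K$. No solution starting elsewhere approaches the origin. In particular, the system of ([1]), in which $\varepsilon=1$, fails in our class of functions.

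Next let $a=-1/4$, and let $\varepsilon(t)$ be any function satisfying (5). If $\chi=0$, there are three cases: $Y=1$ and $X\ge-1/4$; or $Y=-1$ and $X\le1/4$; or $X=-Y/4$. Among these points only the origin has $\psi=0$. Since $|\dot\varepsilon|\le\Lambda\varepsilon^2$, near the origin the first bracket is nonnegative and the second is nonpositive. Thus $K$ does not decrease there, and again no solution starting elsewhere converges to the origin.

**Remark.** The bound in Theorem 2b) deteriorates with the dimension. It is not meant to compete with the rates of the regularized methods ([8, 9]); the results here concern the unmodified iteration (2). For a merely continuous gradient we do not assert that the whole sequence $H(Z_k)$ tends to zero.
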